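\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\List}{\mathtt{LR}}
\DeclareMathOperator{\dist}{\mathtt{dist}}
\DeclareMathOperator{\gap}{\mathtt{gap}}

\title{Approximate stability in learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learner is globally stable if two independent runs have a good chance of returning the very same predictor. Chase, Moran and Yehudayoff ('23) proved that the best stability available for a concept class is $1/L$, where $L$ is its list replicability number. They proposed to study the relaxation in which the two predictors only need to be close.

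We determine how much this relaxation gains for the Hamming distance. Suppose that the two predictors are compared on a random part of the domain, which omits each point independently with probability $\lambda$. For every class over a finite domain, the optimal probability that no disagreement is found is exactly
\[
\Big(1+\tfrac{1-\lambda}{1+\lambda}\,(L-1)\Big)^{-1}.
\]
Over infinite domains this expression remains an upper bound. Consequently, tolerating $r$ disagreements improves stability by a factor of at most $e(2r+1)$, whatever the class and the size of the domain. Over finite domains the optimal stability with $r$ disagreements is $\Theta(\min\{1,(r+1)/L\})$, and the optimal expected number of disagreements is exactly $(L-1)/2$.

The impossibility result rests on an inequality for the peaks of a smoothed distribution on the Boolean cube. The same inequality gives a version of Lebesgue's covering theorem in which the colors meeting at a point are far from each other.
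\end{abstract}

\maketitle

\section{Introduction}

When an experiment is repeated, nobody expects the second report to match the first in every digit. The standard definitions of replicability in learning theory do ask for a perfect match. A replicable learner~\cite{ILPS} should return the same predictor on two independent samples when its random bits are reused. A globally stable learner~\cite{BLM} should do so, with non-negligible probability, when nothing is reused.

Chase, Moran and Yehudayoff~\cite{CMY} found the limit of global stability. They associated with every class $\mc{H}$ a number $\List(\mc{H})$, the length of the shortest list to which the output of an accurate learner can be confined. They proved that the optimal stability is $1/\List(\mc{H})$, and that $\List(\mc{H})$ is at least the VC dimension. So for some classes no learner is stable more than $1\%$ of the time.

This impossibility result treats two predictors that differ on one point in the same way as two predictors that differ everywhere. Among their future directions, the authors of~\cite{CMY} suggested asking only that the two outputs be close in some metric. We take up this suggestion for the most basic metric, the number of points on which the outputs disagree.

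\begin{tcolorbox}
\begin{center}
How much stability does a little tolerance buy?
\end{center}
\noindent{\em Suppose that two runs can be made identical only $1\%$ of the time. How often can they be made to agree on all but a few points?}
\end{tcolorbox}

The gain could conceivably be enormous. A Hamming ball of small radius $r$ over a domain $X$ contains on the order of $|X|^r$ predictors. A learner may stay in one ball and practically never repeat itself.

Our first result is that the gain is at most linear in $r$. Any approximately stable learner can be converted into an exactly stable one, at a cost that does not depend on the domain. Every lower bound on list replicability numbers, however it was proved, is therefore a lower bound on how far apart independent runs must be.

Our second result is that the conversion is optimal for \emph{every} class over a finite domain. We show that a shortest list can always be arranged along a path, in which consecutive predictors differ on a single point. When closeness is tested by a random spot check, the two results match exactly and give a closed formula. The identity of~\cite{CMY} is the case in which every point is checked.

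For the question in the box, our bounds say that reaching $99\%$ requires a tolerance of at least $43$ points. Over a finite domain, a tolerance of $65$ points is always enough.

\section{Main definitions}

We follow the notation of~\cite{CMY}. The domain $X$ is countable, a predictor is an element of $\{\pm\}^X$, and $\mc{H}\subseteq\{\pm\}^X$ is a non-empty class. The population loss of $h$ under a distribution $\mc{D}$ on $X\times\{\pm\}$ is $L_\mc{D}(h)$, and $\mc{D}$ is realizable if $\inf_{h\in\mc{H}}L_\mc{D}(h)=0$. Learning rules may be randomized and improper. Two \emph{independent runs} of a rule use independent samples from the same $\mc{D}^n$ and independent random bits. We write
\[
\dist(h,h')=|\{x\in X: h(x)\neq h'(x)\}|\in\{0,1,2,\ldots,\infty\}.
\]

\subsection{List replicability}

The following notion is from~\cite{CMY,DPVV}. A rule is an $(\eps,L)$-list replicable learner for $\mc{H}$ if for every $\delta>0$ there is a sample size with the following property. For every realizable $\mc{D}$, some list of at most $L$ predictors, each of loss at most $\eps$, contains the output with probability at least $1-\delta$. The number $\List(\mc{H})$ is the least $L$ for which such a learner exists for all $\eps>0$, and is $\infty$ if there is no such $L$. We use the facts, proved in~\cite{CMY}, that $\List(\{\pm\}^d)=d$ and that $\List(\mc{H})$ is at least the VC dimension.

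\subsection{Approximate stability}

A score is a non-increasing function $\varphi$ from $\{0,1,\ldots,\infty\}$ to $[0,1]$ with $\varphi(0)=1$. It specifies the credit given to two outputs at a given distance.

\begin{definition}
A rule is \emph{$(\eps,\rho)$-stable} for $\mc{H}$ with respect to $\varphi$ if there is a sample size such that, for every realizable $\mc{D}$, the outputs $h,h'$ of two independent runs satisfy
\[
\E\Big[\varphi(\dist(h,h'))\cdot\one\big\{L_\mc{D}(h)\le\eps,\ L_\mc{D}(h')\le\eps\big\}\Big]\ge\rho .
\]
The \emph{stability of $\mc{H}$} with respect to $\varphi$ is the supremum of all $\rho$ for which an $(\eps,\rho)$-stable rule exists for every $\eps>0$.
\end{definition}

We study two families of scores. The first is a hard tolerance. For an integer $r\geq0$, let $\rho_r(\mc{H})$ be the stability with respect to $\varphi(s)=\one\{s\le r\}$.

The second is a spot check. For $\lambda\in[0,1)$, let $\sigma_\lambda(\mc{H})$ be the stability with respect to $\varphi(s)=\lambda^s$, where $0^0=1$ and $\lambda^\infty=0$. If $R\subseteq X$ omits each point independently with probability $\lambda$, then
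\begin{equation}\label{eq:kernel}
K(h,h'):=\lambda^{\dist(h,h')}=\Pr_R\big[h|_R=h'|_R\big].
\end{equation}
So $\sigma_\lambda(\mc{H})$ is the optimal probability that two runs are accurate and agree on $R$. Both $\rho_0$ and $\sigma_0$ describe exact agreement. Throughout, we write
\[
\kappa=\frac{1-\lambda}{1+\lambda}.
\]

\subsection{Comparison to approximate replicability}

The closest earlier work is by Hopkins, Impagliazzo and Ye~\cite{HIY}. In their model the two runs share their randomness, learning is agnostic, and distance is the probability of disagreement under the marginal of $\mc{D}$. They showed that every class of finite VC dimension is learnable in this model. Using the Poincar\'e--Miranda theorem, they also showed that at least one shared bit is needed: when the VC dimension is at least two, no deterministic learner of small constant excess error can make two runs agree on half of the marginal $99\%$ of the time. Eaton et al.~\cite{Eaton} study agreement, under the data distribution, of independently trained real-valued models.

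In the realizable setting, agreement under the marginal of $\mc{D}$ follows from accuracy. The Hamming distance also counts the points that the training distribution rarely or never produces. To our knowledge, the optimal stability for this distance was not known even for the class $\{\pm\}^d$. Our results also have a consequence in the model of~\cite{HIY}; see Corollary~\ref{cor:agnostic}.

\section{Main results}

\subsection{An exact formula}

{\em Is approximate stability a new measure of the complexity of a class?} Over finite domains, spot-check stability is completely determined by the list replicability number.

\begin{theorem}\label{thm:main}
For every class $\mc{H}$ and every $\lambda\in[0,1)$,
\[
\frac{1}{\List(\mc{H})}\ \le\ \sigma_\lambda(\mc{H})\ \le\ \frac{1}{1+\frac{1-\lambda}{1+\lambda}\,(\List(\mc{H})-1)} .
\]
If $X$ is finite, then the right inequality is an equality.
\end{theorem}

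When $\List(\mc{H})=\infty$, all three terms are zero. It is known that $\List(\mc{H})$ is finite if and only if the Littlestone dimension is finite~\cite{ABLMM,CMY}. So the relaxation makes no new class stably learnable.

The left inequality holds because two runs of an $(\eps,L)$-list replicable learner return the same member of the list with probability at least $(1-\delta)^2/L$. The right inequality is our main impossibility result, and is proved in Sections~\ref{sec:mech} and~\ref{sec:lists}. The equality comes from the following structure theorem, proved in Section~\ref{sec:paths}. A \emph{path} is a sequence of predictors $h_0,\ldots,h_m$ with $\dist(h_i,h_j)=|i-j|$ for all $i,j$.

\begin{theorem}\label{thm:path}
Let $X$ be finite. For every $\eps>0$, the class $\mc{H}$ has an $(\eps,\List(\mc{H}))$-list replicable learner all of whose lists are paths.
\end{theorem}

This learner does not depend on $\lambda$, so it approaches the bound of Theorem~\ref{thm:main} for all $\lambda$ at once.

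\subsection{Counting disagreements}

We next turn to the question from the introduction.

\begin{theorem}\label{thm:radius}
Let $L=\List(\mc{H})<\infty$ and let $r\ge0$ be an integer.
\begin{enumerate}
\item We have
\[
\rho_r(\mc{H})\le \frac{e\,(2r+1)}{L+2r}.
\]
If $2r+1\le a(L-1)$ for some $a\in(0,1)$, then also $\rho_r(\mc{H})\le a e^{1-a}<1$.
\item If $X$ is finite, then
\[
\rho_r(\mc{H})\ge \frac{1}{\lceil L/(r+1)\rceil}.
\]
If moreover $r\ge\frac{L-1}{2}+s$ for some $s>0$, then $\rho_r(\mc{H})\ge1-e^{-2s^2/L}$.
\end{enumerate}
\end{theorem}

Thus every class over a finite domain satisfies
\[
\rho_r(\mc{H})=\Theta\Big(\min\Big\{1,\frac{r+1}{\List(\mc{H})}\Big\}\Big),
\]
with absolute constants. As $L$ grows, the tolerance needed for stability $1-o(1)$ is $(\frac12+o(1))L$. The numbers in the introduction come from $L=100$, $a=0.86$ and $s=15.5$.

The theorem can force many more disagreements than there are points in any shattered set. Chase, Chornomaz, Moran and Yehudayoff~\cite{CCMY} found classes of Littlestone dimension $d$ with $\List(\mc{H})=2^{\Omega(d)}$. For these classes, even $1\%$ stability requires a tolerance of $2^{\Omega(d)}$ points.

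For the expected distance we again get an exact answer.

\begin{corollary}\label{cor:mean}
Let $X$ be finite. Call a real number $r$ achievable if for every $\eps>0$ there are a rule and a sample size such that, for all realizable $\mc{D}$, two independent runs satisfy $\E L_\mc{D}(h)\le\eps$ and $\E\dist(h,h')\le r$. The infimum of the achievable numbers is $\frac12(\List(\mc{H})-1)$.
\end{corollary}

In the model of~\cite{HIY} we obtain the following.

\begin{corollary}\label{cor:agnostic}
Suppose that $\mc{H}$ shatters $d$ points. Let $\mc{A}$ be a rule, with a fixed sample size, that has the following property for every distribution $\mc{D}$, realizable or not. With probability at least $\rho$, two independent runs both have excess error less than $1/d$, and they disagree on at most a $\gamma$ fraction of the marginal of $\mc{D}$. Then $\rho\le e(2\gamma+1/d)$. If the two runs share $b$ uniform random bits, then $\rho\le 2^b e(2\gamma+1/d)$.
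\end{corollary}

Constant success probability therefore needs $\log_2\min\{d,1/\gamma\}-O(1)$ shared bits. The one-bit bound of~\cite{HIY} applies already at constant excess error, whereas this growing bound assumes excess error below $1/d$.

\subsection{Other settings}

Over infinite domains, tolerance may buy nothing at all. Hence both inequalities in Theorem~\ref{thm:main} are sharp, for every value of $\List(\mc{H})$ and every $\lambda$.

\begin{theorem}\label{thm:infinite}
For every $d\geq1$ there is a class $\mc{H}$ over a countable domain with $\List(\mc{H})=d$ and $\sigma_\lambda(\mc{H})=\rho_r(\mc{H})=1/d$ for all $\lambda$ and $r$.
\end{theorem}

Our conversion to exact stability needs both improper outputs and realizability. Any two singletons are at distance at most two, so proper learners for singletons are approximately stable. Yet the proper list replicability number of $s$ singletons is $s-1$~\cite{CMY}, and the class of all singletons over $\N$, being infinite, is not globally stable in the agnostic setting~\cite{CCMY}.

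\subsection{A geometric picture}

The lower bound of~\cite{CMY} is a relative of Lebesgue's covering theorem. A \emph{coloring} of $[-1,1]^d$ is a cover by closed sets $U_h$, indexed by $h\in\{\pm\}^d$, such that $U_h$ avoids the facet $t_j=-h(j)$ for every $j$. The colors of a point $t$ are the indices $h$ with $t\in U_h$. Lebesgue's theorem gives a point with $d+1$ colors, and the variants in~\cite{VW} count the colors in a neighborhood of a point.

Counting colors does not separate them, since $d+1$ colors fit in a Hamming ball of radius one. We show that the colors of some point contain an error-correcting code.

\begin{theorem}\label{thm:lebesgue}
For every coloring of $[-1,1]^d$ and every $\lambda\in[0,1)$, there are a point and a probability distribution $P$ on its colors such that
\[
\sum_h P(h)\,\lambda^{\dist(h,c)}\le\frac{1}{1+\kappa d}\qquad\text{for all }c\in\{\pm\}^d.
\]
Consequently, for every integer $r\geq0$, some point has at least $\frac{d+2r+1}{e(2r+1)}$ colors with pairwise distances greater than $r$. There is a coloring in which no point has more than $\lceil\frac{d+1}{r+1}\rceil$ such colors.
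\end{theorem}

\subsection{Future directions}

For $1\ll r\ll L$, the two bounds in Theorem~\ref{thm:radius} differ by a factor of about $2e$, and we have not closed this gap. {\em What is the right constant? Over finite domains, is $\rho_r(\mc{H})$ a function of $r$ and $\List(\mc{H})$ alone?}

The conversion in Section~\ref{sec:lists} uses the given learner as a black box, but it maximizes a function over all predictors. {\em Can it be made computationally efficient?}

\section{Instability mechanism}\label{sec:mech}

Let $P$ be a measure of total mass at most one on $\{\pm\}^X$; think of it as the law of a learner's output. Its \emph{smoothing} is the function
\[
f(c)=\int K(h,c)\,dP(h),\qquad c\in\{\pm\}^X.
\]
For $\lambda=0$ we have $f(c)=P(\{c\})$, so $f$ has at most $1/M$ peaks of height $M$. This is the counting argument behind the list learner of~\cite{CMY}. For $\lambda>0$ there can be far more peaks. If $P$ is uniform on $\{\pm\}^d$, then all $2^d$ predictors are peaks, of height $(\frac{1+\lambda}{2})^d$. Instead of counting peaks, we bound the length of certain sequences of them.

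\subsection{Ladders}

\begin{definition}
A \emph{ladder of length $m$} consists of predictors $c_0,\ldots,c_m$ and points $x_1,\ldots,x_m$ such that for every $j\in[m]$,
\[
c_0(x_j)=c_1(x_j)=\cdots=c_{j-1}(x_j)\neq c_j(x_j).
\]
\end{definition}

The points of a ladder are necessarily distinct. Ladders are, in reverse order, the sequences that define the eluder dimension~\cite{RV}.

\begin{lemma}\label{lem:ladder}
Let $f$ be the smoothing of a measure of mass at most one, let $M=\sup_c f(c)$, and let $\eta\geq0$. If some ladder of length $m$ satisfies $f(c_j)\ge M-\eta$ for all $0\le j\le m$, then
\[
M(1+\kappa m)\le1+(m+1)\eta .
\]
\end{lemma}

\begin{proof}
Write $c^x$ for the predictor $c$ with its label at $x$ flipped. If $h(x)=c(x)$ then $K(h,c^x)=\lambda K(h,c)$, and otherwise $K(h,c)=\lambda K(h,c^x)$. Hence
\begin{equation}\label{eq:flip}
K(h,c)-\lambda K(h,c^x)=(1-\lambda^2)\,K(h,c)\,\one\{h(x)=c(x)\}.
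\end{equation}

Fix a predictor $h$. For $0\le j\le m$, let $N_j$ be the number of indices $i>j$ with $h(x_i)\ne c_0(x_i)$. The predictor $c_j$ agrees with $c_0$ on $x_{j+1},\ldots,x_m$, so
\[
K(h,c_j)\le\lambda^{N_j}.
\]
We claim that for every $j\in[m]$,
\[
\frac{K(h,c_j)-\lambda K(h,c_j^{x_j})}{1+\lambda}\le\lambda^{N_j}-\lambda^{N_{j-1}} .
\]
If $h(x_j)=c_0(x_j)$, then both sides are zero. Otherwise $h(x_j)=c_j(x_j)$ and $N_{j-1}=N_j+1$. In this case the left side is $(1-\lambda)K(h,c_j)$ by~\eqref{eq:flip}, and the right side is $(1-\lambda)\lambda^{N_j}$. This proves the claim.

Sum these inequalities and add $K(h,c_0)\le\lambda^{N_0}$. The right sides telescope to $\lambda^{N_m}=1$, so
\[
K(h,c_0)+\sum_{j=1}^m\frac{K(h,c_j)-\lambda K(h,c_j^{x_j})}{1+\lambda}\le1 .
\]
Now integrate over $h$, and use $f(c_j)\ge M-\eta$ and $f(c_j^{x_j})\le M$:
\[
M-\eta+m\cdot\frac{(1-\lambda)M-\eta}{1+\lambda}\le1 .
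\]
The lemma follows.
\end{proof}

\subsection{Far-apart colors}

As a first application we prove the covering theorem. We use the Poincar\'e--Miranda theorem: continuous real functions $g_1,\ldots,g_d$ on $[-1,1]^d$, with $g_j\le0$ on the facet $t_j=-1$ and $g_j\ge0$ on the facet $t_j=1$, have a common zero. The partition of $\{\pm\}^d$ below is the one used in~\cite{CMY}. There the probabilities of the parts are equalized, and here we equalize their highest peaks.

\begin{proof}[Proof of Theorem~\ref{thm:lebesgue}]
Replace each $U_h$ by a small open neighborhood in the cube. By compactness, we can do so without meeting a forbidden facet, and so that enlarged sets have a common point only if the original sets do. A partition of unity gives probability distributions $P_t$, continuous in $t$, such that $P_t(h)>0$ only when $t$ is in the enlarged $U_h$. Let $f_t$ be the smoothing of $P_t$.

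For $j\in[d+1]$, let $\mc{G}_j$ be the set of $c\in\{\pm\}^d$ with $c(i)=+$ for all $i\ge j$. For $j\in[d]$, let $\mc{F}_j=\mc{G}_{j+1}\setminus\mc{G}_j$ and
\[
g_j(t)=\max_{\mc{G}_j}f_t-\max_{\mc{F}_j}f_t .
\]
Flipping coordinate $j$ is a bijection from $\mc{G}_j$ to $\mc{F}_j$. If $t_j=1$, then every $h$ in the support of $P_t$ has $h(j)=+$. The bijection then multiplies $f_t$ by $\lambda$, so $g_j(t)\ge0$. Symmetrically, $g_j(t)\le0$ if $t_j=-1$.

Let $t$ be a common zero and let $M=\max f_t$. Since $\mc{G}_{d+1}=\{\pm\}^d$, downward induction on $j$ shows that $f_t$ attains $M$ on every $\mc{G}_j$ and every $\mc{F}_j$. Choose maximizers $c_0\in\mc{G}_1$ and $c_j\in\mc{F}_j$. Together with the points $x_j=j$ they form a ladder. Lemma~\ref{lem:ladder} with $\eta=0$ gives $M\le1/(1+\kappa d)$, which is the first statement.

For the second, take $\lambda=\frac{r}{r+1}$, so that $\kappa=\frac1{2r+1}$ and $\lambda^r\ge1/e$. Every ball of radius $r$ has $P_t$-mass at most $eM\le\frac{e(2r+1)}{d+2r+1}$. Take a maximal subset of the support with pairwise distances greater than $r$. The balls of radius $r$ around its members cover the support, so it has the required size.

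For the last statement, let $Q_t$ be the law of the predictor that labels $j$ by $+$ exactly when $t_j>\theta$, where $\theta$ is uniform in $(-1,1)$. This law is continuous in $t$ and is supported on a path of $d+1$ predictors. So the sets $U_h=\{t:Q_t(h)\ge\frac1{d+1}\}$ form a coloring in which the colors of each point lie on such a path.
\end{proof}

\section{From approximate stability to lists}\label{sec:lists}

In this section we prove the right inequality in Theorem~\ref{thm:main}. It follows from the next proposition.

\begin{proposition}\label{prop:convert}
Let $\mc{A}$ be $(\eps,\rho)$-stable for $\mc{H}$ with respect to $\varphi(s)=\lambda^s$. If $\ell\ge1$ is an integer with $\rho(1+\kappa\ell)>1$, then $\mc{H}$ has a $(32\eps/\rho,\ell)$-list replicable learner.
\end{proposition}

Indeed, letting $\eps\to0$ shows that $\sigma_\lambda(\mc{H})\le1/(1+\kappa\ell)$ whenever $1\le\ell<\List(\mc{H})$. We take $\ell=\List(\mc{H})-1$, or let $\ell\to\infty$ if $\List(\mc{H})=\infty$. The case $\List(\mc{H})=1$ is trivial.

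The new learner estimates the smoothing of the output law of $\mc{A}$, and returns the pointwise minimum of all predictors that are nearly peaks. The meaning of ``nearly'' is set by a random cutoff, a device also used in~\cite{CMY}. The passage from short ladders to short lists is in the spirit of Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{Bheight}, who bound the list replicability number of a finite class by its eluder dimension plus one. Here the role of the class is played by the set of near-peaks, which varies with $\mc{D}$.

\subsection{Estimating the smoothing}

We allow a run to abstain, in which case its output is $\bot$, and we set $K(\bot,c)=0$.

\begin{lemma}\label{lem:uniform}
Let $h_1,\ldots,h_T$ be i.i.d.\ elements of $\{\pm\}^X\cup\{\bot\}$. Let $P$ be their law restricted to $\{\pm\}^X$, let $f$ be its smoothing, and let $\wh f(c)=\frac1T\sum_iK(h_i,c)$. Then
\[
\E\sup_c|\wh f(c)-f(c)|\le 2/\sqrt T .
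\]
\end{lemma}

\begin{proof}
Fix $R\subseteq X$. For a pattern $a\in\{\pm\}^R$, let $p(a)=P\{h:h|_R=a\}$, and let $\wh p(a)$ be the corresponding fraction of the $h_i$. The sum of $\E(\wh p(a)-p(a))^2$ over the countably many patterns with $p(a)>0$ is at most $1/T$. Almost surely, no pattern with $p(a)=0$ appears twice. Therefore
\[
\E\sup_a|\wh p(a)-p(a)|\le 1/\sqrt T+1/T\le2/\sqrt T .
\]
By~\eqref{eq:kernel}, the difference $\wh f(c)-f(c)$ is the average of $\wh p(c|_R)-p(c|_R)$ over a random $R$, and the lemma follows.
\end{proof}

\subsection{The list learner}

\begin{proof}[Proof of Proposition~\ref{prop:convert}]
Choose $0<\gamma\le\min\{\eps,\frac12\}$ so that $\rho':=(1-\gamma)\rho$ still satisfies $\rho'(1+\kappa\ell)>1$. Then choose $\eta>0$ so that
\begin{equation}\label{eq:eta}
\rho'(1+\kappa\ell)>1+(\ell+1)\eta
\qquad\text{and}\qquad
\eta\le\tfrac12(1-\lambda)\rho' .
\end{equation}

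A \emph{validated run} executes $\mc{A}$, measures the empirical loss of its output on fresh examples, and abstains if this loss exceeds $2\eps$. By Hoeffding's inequality, we may fix the number of fresh examples so that the measurement errs by more than $\eps$ with probability at most $\gamma$.

For a bounded function $F$ on $\{\pm\}^X$ and a point $x$, define
\[
\gap_F(x)=\sup_cF(c)-\sup_{c:\,c(x)=-}F(c).
\]

\begin{tcolorbox}
\begin{center}
List learner from an approximately stable learner $\mc{A}$
\end{center}
{\bf Input:} A sample, split into $T$ batches, each large enough for one validated run.
\begin{enumerate}
\item Perform the validated runs, and call the results $h_1,\ldots,h_T$.
\item Let $\wh f(c)=\frac1T\sum_iK(h_i,c)$.
\item Draw $u$ uniformly from $(0,\eta]$.
\item Output the predictor that labels $x$ by $-$ exactly when $\gap_{\wh f}(x)<u$.
\end{enumerate}
\end{tcolorbox}

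Fix a realizable $\mc{D}$. Let $P$ be the law of a validated run, restricted to $\{\pm\}^X$. Let $f$ be its smoothing and let $M=\sup f$. An output of loss at most $\eps$ is kept with probability at least $1-\gamma$. An output of loss more than $3\eps$ is kept with probability at most $\gamma$. Conditioning on the second run in the definition of stability gives the first of the following bounds, and $\gamma\le\eps$ gives the second:
\begin{equation}\label{eq:P}
M\ge\rho'\qquad\text{and}\qquad\int L_\mc{D}(h)\,dP(h)\le4\eps .
\end{equation}
For $u\in(0,\eta]$, let $g_u$ label $x$ by $-$ exactly when $\gap_f(x)<u$. The list is $\{g_u:u\in(0,\eta]\}$.

\medskip
\noindent{\em The list is short.}
Suppose that $u_0<u_1<\cdots<u_\ell$ give distinct predictors. For each $j\in[\ell]$ there is then a point $x_j$ with
\[
u_{j-1}\le\gap_f(x_j)<u_j .
\]
Choose $c_j$ with $c_j(x_j)=-$ and $f(c_j)>M-u_j$. Also choose $c_0$ with $f(c_0)>M-u_0$. For $i<j$ we have
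\[
f(c_i)>M-u_{j-1}\ge M-\gap_f(x_j)=\sup_{c:\,c(x_j)=-}f(c),
\]
so $c_i(x_j)=+$. This is a ladder of length $\ell$ on which $f\geq M-\eta$. Lemma~\ref{lem:ladder} now contradicts~\eqref{eq:eta} and~\eqref{eq:P}. Hence the list has at most $\ell$ members.

\medskip
\noindent{\em The list is accurate.}
Fix $u$ and $x$. There is a predictor $c$ with $f(c)>M-u$ and $c(x)=g_u(x)$. If $g_u(x)=-$, this is the definition of $g_u$. If $g_u(x)=+$, then any $c$ with $f(c)>M-u$ will do. Integrating~\eqref{eq:flip} gives
\[
(1-\lambda^2)\,P\{h:h(x)=g_u(x)\}\ \ge\ f(c)-\lambda f(c^x)\ \ge\ (1-\lambda)M-\eta\ \ge\ \tfrac12(1-\lambda)\rho' .
\]
So $P\{h:h(x)=g_u(x)\}\ge\rho'/4$. In particular, whenever $g_u$ errs on an example, so does a set of predictors of $P$-mass at least $\rho'/4$. By~\eqref{eq:P},
\[
L_\mc{D}(g_u)\le\frac4{\rho'}\int L_\mc{D}(h)\,dP(h)\le\frac{32\eps}{\rho}.
\]

\medskip
\noindent{\em The output is in the list.}
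Given $\delta>0$, let $\xi=\frac{\delta\eta}{8\ell}$ and $T\ge(\frac{4}{\delta\xi})^2$; neither depends on $\mc{D}$. By Lemma~\ref{lem:uniform} and Markov's inequality, $\sup|\wh f-f|\le\xi$ with probability at least $1-\frac\delta2$. In this event, $\gap_{\wh f}$ and $\gap_f$ differ by at most $2\xi$ at every point.

The map $u\mapsto g_u$ is pointwise monotone, so it splits $(0,\eta]$ into at most $\ell$ intervals on which it is constant. With probability at least $1-4\xi\ell/\eta=1-\frac\delta2$, the segment $[u-2\xi,u+2\xi]$ lies inside one of them. When both events occur, the output lies pointwise between $g_{u-2\xi}$ and $g_{u+2\xi}$, and so it equals $g_u$.
\end{proof}

\section{From lists to paths}\label{sec:paths}

In this section $X$ is finite and $L=\List(\mc{H})$. We prove Theorem~\ref{thm:path} and complete the proof of Theorem~\ref{thm:main}. Let $\Delta$ be the set of realizable distributions. It is compact, and it contains the empirical distribution $\wh{\mc{D}}$ of every sample drawn from one of its members.

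\subsection{Few undecided points}

We think of $z\in[-1,1]^X$ as a predictor that is \emph{undecided} at the points where $|z(x)|<1$. The next lemma turns a short list into a small set of undecided points. Its first step is the familiar passage from list learners to low-dimensional complexes. This viewpoint is developed in~\cite{Bcover}, where cubical complexes are used for extremal classes. Its second step is the classical radial projection onto a cubical skeleton, as in~\cite{FF}.

\begin{lemma}\label{lem:skeleton}
For every $\alpha>0$ there is a continuous map $\mc{D}\mapsto z_\mc{D}$ from $\Delta$ to $[-1,1]^X$ such that for every $\mc{D}\in\Delta$:
\begin{enumerate}
\item $z_\mc{D}(x)=y$ whenever $\mc{D}(x,y)>\alpha$;
\item $z_\mc{D}$ has at most $L-1$ undecided points.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an $(\alpha,L)$-list replicable learner, with the sample size that corresponds to some $\delta<2^{-|X|}$. The probability $P_\mc{D}(h)$ that it outputs $h$ is a polynomial in $\mc{D}$. Let $w_\mc{D}(h)=\max\{P_\mc{D}(h)-\delta,0\}$. These weights are not all zero, and they vanish outside the list of $\mc{D}$. Start with the continuous map
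\[
z_\mc{D}=\frac{\sum_hw_\mc{D}(h)\,h}{\sum_hw_\mc{D}(h)} .
\]
It satisfies (1), because a predictor of loss at most $\alpha$ is correct on every example of mass greater than $\alpha$. Its image is \emph{thin}, by which we mean that it lies in a finite union of affine subspaces of dimension at most $L-1$.

Suppose that the image is thin and lies in the union of the $k$-dimensional faces of $[-1,1]^X$, where $k\ge L$. In the relative interior of each $k$-face $F$, choose a point $o_F$ outside the finitely many subspaces. Project $F\setminus\{o_F\}$ radially from $o_F$ to the boundary of $F$. These projections fix the boundaries, so they fit together into a continuous map. They never change a coordinate that equals $\pm1$, so composing with them preserves (1).

The new image lies in the union of the $(k-1)$-faces, and it is still thin. Indeed, let $V$ be one of the subspaces and let $G$ be a facet of $F$. The points of $V\cap F$ that are projected to $G$ land in
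\[
\mathrm{aff}(V\cup\{o_F\})\cap\mathrm{aff}(G).
\]
This is a proper affine subspace of $\mathrm{aff}(V\cup\{o_F\})$, since it misses $o_F$. So its dimension is at most $L-1$.

Apply this step for $k=|X|,|X|-1,\ldots,L$. The final image lies in faces of dimension at most $L-1$, which is (2).
\end{proof}

\subsection{The path learner}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Apply Lemma~\ref{lem:skeleton} with $\alpha=\eps/|X|$.

\begin{tcolorbox}
\begin{center}
Path learner for $\mc{H}$
\end{center}
{\bf Input:} A sample of size $n$, with empirical distribution $\wh{\mc{D}}$.
\begin{enumerate}
\item Draw $\theta$ uniformly from $(-1,1)$.
\item Output the predictor that labels $x$ by $+$ exactly when $z_{\wh{\mc{D}}}(x)>\theta$.
\end{enumerate}
\end{tcolorbox}

Fix $\mc{D}\in\Delta$. The \emph{ideal output} is obtained by using $z_\mc{D}$ in place of $z_{\wh{\mc{D}}}$, with the same $\theta$. The actual and ideal outputs differ with probability at most
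\begin{equation}\label{eq:ideal}
\tfrac12\,\E\sum_x|z_{\wh{\mc{D}}}(x)-z_\mc{D}(x)| .
\end{equation}
The map $z$ is bounded and uniformly continuous, and $\E\|\wh{\mc{D}}-\mc{D}\|_2^2\le1/n$. So~\eqref{eq:ideal} tends to zero as $n\to\infty$, uniformly in $\mc{D}$.

Sort the $m\le L-1$ undecided points of $z_\mc{D}$ by decreasing value, breaking ties arbitrarily. For $0\le i\le m$, let $h_i$ label the first $i$ of them by $+$, label the rest of them by $-$, and agree with $z_\mc{D}$ elsewhere. Then $h_0,\ldots,h_m$ is a path, and it contains the ideal output for every $\theta$. Each $h_i$ errs only on examples of mass at most $\alpha$, so its loss is at most $\eps$.
\end{proof}

It remains to compute the worst score of a distribution on a path. The number $1+\kappa m$ below is the magnitude of the path, and the weights in the proof are those of Leinster and Willerton~\cite{LW}.

\begin{lemma}\label{lem:magnitude}
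Every probability vector $(p_0,\ldots,p_m)$ satisfies $\sum_{i,j}p_ip_j\lambda^{|i-j|}\ge\frac1{1+\kappa m}$.
\end{lemma}

\begin{proof}
The form $\langle p,q\rangle=\sum_{i,j}p_iq_j\lambda^{|i-j|}$ is positive semidefinite, by~\eqref{eq:kernel} applied to a path. Let
\[
w_j=\kappa+\tfrac{\lambda}{1+\lambda}\big(\one\{j=0\}+\one\{j=m\}\big).
\]
Summing geometric series gives $\sum_jw_j\lambda^{|i-j|}=1$ for every $0\le i\le m$. Hence $\langle p,w\rangle=1$ and $\langle w,w\rangle=\sum_jw_j=1+\kappa m$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

With probability at least $(1-\delta)^2$, two runs of the path learner both land on the path. Conditioned on this event they are i.i.d., so Lemma~\ref{lem:magnitude} gives
\[
\sigma_\lambda(\mc{H})\ge\frac{(1-\delta)^2}{1+\kappa(L-1)} .
\]
Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:main}.

\section{Other scores and settings}

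\subsection{Hard tolerance}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
We have $\lambda^r\one\{s\le r\}\le\lambda^s$ for all $s$. So Theorem~\ref{thm:main} gives
\[
\lambda^r\rho_r(\mc{H})\le\frac1{1+\kappa(L-1)} .
\]
The choice $\lambda=\frac r{r+1}$ has $\kappa=\frac1{2r+1}$ and $\lambda^r\ge1/e$, and it yields the first bound in (1). For the second bound, choose $\lambda$ so that $\kappa=\frac{1-a}{2r+1}$. Then $1+\kappa(L-1)\ge1/a$. Since $(2r+1)(1-\kappa)\geq 2r$, we also have
\[
\lambda^{-r}=\Big(1+\frac{2\kappa}{1-\kappa}\Big)^r\le\exp\Big(\frac{2r\kappa}{1-\kappa}\Big)\le e^{(2r+1)\kappa}=e^{1-a}.
\]

For the first bound in (2), cut the path of Theorem~\ref{thm:path} into at most $k=\lceil L/(r+1)\rceil$ blocks of at most $r+1$ consecutive predictors. Two runs land in the same block with probability at least $(1-\delta)^2/k$.

For the second bound in (2), modify the path learner by drawing an independent threshold $\theta_x$ for each point $x$. The estimate~\eqref{eq:ideal} still holds, and the ideal output still has loss at most $\eps$. Two independent ideal outputs can disagree only on the undecided points of $z_\mc{D}$. They do so independently at each such point $x$, with probability $\frac12(1-z_\mc{D}(x)^2)\le\frac12$. By Hoeffding's inequality, their distance exceeds $\frac{L-1}2+s$ with probability at most $e^{-2s^2/L}$.
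\end{proof}

\subsection{Expected distance}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Let $L=\List(\mc{H})$. With independent thresholds, the ideal outputs have expected distance at most $\frac{L-1}2$. Distances are bounded by $|X|$ and~\eqref{eq:ideal} tends to zero, so every $r>\frac{L-1}2$ is achievable.

Conversely, let $r$ be achievable, and take a corresponding rule with expected loss at most $\eps^2$. Each run has loss above $\eps$ with probability at most $\eps$. By Jensen's inequality, $\E\lambda^{\dist(h,h')}\ge\lambda^r$ for $0<\lambda<1$. So the rule is $(\eps,\lambda^r-2\eps)$-stable. As $\eps$ is arbitrary,
\[
\lambda^r\le\sigma_\lambda(\mc{H})\le\Big(1+\tfrac{1-\lambda}{1+\lambda}(L-1)\Big)^{-1}.
\]
Comparing first-order terms as $\lambda\to1$ gives $r\ge\frac{L-1}2$.
\end{proof}

\subsection{Agnostic learners}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
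Identify the shattered set with $[d]$. For $z\in[-1,1]^d$, let $\mc{E}_z$ be the distribution with uniform marginal on $[d]$ and $\E[y\mid x]=z(x)$. The class $\mc{H}$ contains a Bayes optimal predictor for $\mc{E}_z$. So a predictor with excess error less than $1/d$ agrees with $z$ wherever $|z(x)|=1$.

Apply Lemma~\ref{lem:skeleton} to the class $\{\pm\}^d$ with $\alpha=\eps/d$. Define a learner for $\{\pm\}^d$ that computes $z=z_{\wh{\mc{D}}}$, runs $\mc{A}$ on a synthetic sample from $\mc{E}_z$, and restricts the result to $[d]$. The sample size of $\mc{A}$ is fixed. So as the input sample grows, the law of the synthetic sample converges in total variation, uniformly in $\mc{D}$, to the law of a sample from $\mc{E}_{z_\mc{D}}$. Hence, with probability at least $\rho-o(1)$, two runs both have $\mc{D}$-loss at most $\eps$ and are at distance at most $\gamma d$. By Theorem~\ref{thm:radius},
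\[
\rho\le\rho_{\lfloor\gamma d\rfloor}(\{\pm\}^d)\le\frac{e(2\gamma d+1)}{d}.
\]
For shared randomness, let each run draw its own $b$ bits. The two strings coincide with probability $2^{-b}$, so the bound applies to $2^{-b}\rho$.
\end{proof}

\subsection{Infinite domains}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $X=[d]\times\N$, and let $\mc{H}$ consist of the $2^d$ predictors that depend only on the first coordinate. Its VC dimension is $d$, and a list learner for $\{\pm\}^d$ gives one for $\mc{H}$. So $\List(\mc{H})=d$, and the stability of $\mc{H}$ is at least $1/d$ for every score.

Let $\varphi$ be a spot-check score or a hard tolerance. Suppose that for every $\eps>0$ there is an $(\eps,\rho)$-stable rule for $\mc{H}$. Fix $\gamma>0$ and choose $k$ so that $\varphi(s)\le\gamma$ for all $s>k$. Fix $\eps$, and let $\mc{A}$ be such a rule, with sample size $n$. With probability at least $\rho-\gamma$, two runs of $\mc{A}$ both have loss at most $\eps$ and are at distance at most $k$.

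For an integer $N$ and a fixed $\theta\in[\frac13,\frac23]$, define a learner $\mc{B}_\theta$ for $\{\pm\}^d$ as follows. It replaces each example $(j,y)$ by $((j,i),y)$, with a fresh uniform $i\in[N]$, and runs $\mc{A}$ to get $h$. Let $a_j$ be the fraction of $i\in[N]$ with $h(j,i)=+$. The output labels $j$ by $+$ exactly when $a_j>\theta$. Its loss is at most three times the loss of $h$ under the distribution that $\mc{A}$ sees.

Call a run \emph{borderline} if $|a_j-\theta|\le k/N$ for some $j$. For a fixed input, the probability of this event, averaged over $\theta$, is at most $6dk/N$. There are at most $(2d)^n$ inputs. So for $N\ge6dk(2d)^n/\gamma$, a single value of $\theta$ makes the probability at most $\gamma$ on every input. Fix this value.

If two outputs of $\mc{A}$ are at distance at most $k$ and the first run is not borderline, then $\mc{B}_\theta$ rounds them to the same predictor. Thus $\mc{B}_\theta$ is $(3\eps,\rho-2\gamma)$-stable for exact agreement. Such a learner exists for every $\eps$, so Theorem~\ref{thm:main} with $\lambda=0$ gives $\rho-2\gamma\le1/d$. Letting $\gamma\to0$ completes the proof.
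\end{proof}

\end{document}
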